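# Exponential separations between three search directions for sufficient LCPs based on the technique of algebraically equivalent transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the interior-point algorithm for linear complementarity problems (LCPs) that combines an algebraically equivalent transformation of the central path with a constant barrier update and a ratio test, without further safeguards. The transformation $t-\sqrt t$ is increasing only for $t\ge 1/4$, and we ask what its search direction does when the iterates cross this threshold. The second root, $t=0$, can then capture coordinates permanently. On a family of monotone LCPs of size $n$, accuracy $2^{-n}$ takes $2^{\Omega(n)}$ iterations with $t-\sqrt t$, but $O(n)$ iterations with $t$ or $\sqrt t$. On a family of sufficient LCPs, $t-\sqrt t$ reaches accuracy $\varepsilon$ in $O(\log(n/\varepsilon))$ iterations, while the other two functions need $2^{\Omega(n)}$ iterations to halve the gap. We also separate $t$ and $\sqrt t$ exponentially, in both orders. All problems have polynomial encoding length and start on the central path. They are constructed for any given rational update and step parameters, subject to one non-coincidence condition in the results on $t-\sqrt t$.

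**Keywords** Interior-point algorithm · Sufficient linear complementarity problem · Algebraically equivalent transformation · Exponential lower bound

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the LCP asks for vectors $\mathbf x,\mathbf s$ with

$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf x\mathbf s=\mathbf 0,\qquad \mathbf x,\mathbf s\ge\mathbf 0. \tag{1}$$

The matrix $M$ belongs to $\mathcal P_*(\kappa)$ if, for every $\mathbf x$, the sum of the terms $x_i(M\mathbf x)_i$ becomes nonnegative when the positive ones are multiplied by $1+4\kappa$. The least such $\kappa\ge0$ is the *handicap*. The matrices of finite handicap are the *sufficient* matrices of Cottle et al. [2], see Väliaho [14]. An LCP of handicap zero is *monotone*.

Kojima et al. [8] gave an interior-point algorithm (IPA) that halves the gap $\mathbf x^T\mathbf s$ in $O((1+\kappa)\sqrt n)$ iterations. Ma et al. [9] recently obtained $O(n^{9/8}\sqrt{1+\kappa})$.

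Darvay's algebraically equivalent transformation (AET) replaces the centering equation $\mathbf x\mathbf s=\mu\mathbf e$ by $\varphi(\mathbf x\mathbf s/\mu)=\varphi(\mathbf e)$ before linearization [3]. Besides the classical choice $\varphi(t)=t$, the best known functions are $\sqrt t$ [3] and $t-\sqrt t$ [5]. Darvay, Illés and Majoros [4] proved the bound of Kojima et al. for a short-step IPA using $t-\sqrt t$. Illés et al. [7] proved it for a whole class of functions.

The experiments in [4] use a different algorithm. It has a constant update parameter $\theta$, moves a fraction $\rho$ of the way to the boundary, and maintains no neighbourhood of the central path. For $\theta=0.1$ on Csizmadia's matrix, $t-\sqrt t$ is the fastest of the three functions at $n=40$ and the slowest at $n=500$. The authors ask whether such directions can be ranked by their iteration counts.

The short-step analysis keeps $x_is_i/\mu>1/4$, but a ratio test does not. Below $1/4$ the formula for the direction is still defined, and $t-\sqrt t=0$ has a second root there. The transformed equation then asks only for $x_is_i\in\{0,\mu\}$. *What does this second root do to the algorithm?*

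We show that it can cause both an exponential loss and an exponential gain. The same construction separates $t$ from $\sqrt t$. In the table, "fast" means $O(\log(n/\varepsilon))$ iterations for every accuracy $\varepsilon\in(0,1]$, and "slow" means $2^{\Omega(n)}$ iterations.

| Problems | Fast | Slow | Task that is slow |
|---|---|---|---|
| monotone (Theorem 2) | $t,\ \sqrt t$ | $t-\sqrt t$ | reaching gap $2^{-n}$ |
| sufficient (Theorem 3a) | $t-\sqrt t$ | $t,\ \sqrt t$ | halving the gap |
| sufficient (Theorem 3b) | $\sqrt t$ | $t$ | halving the gap |
| sufficient (Theorem 3c) | $t$ | $\sqrt t$ | halving the gap |

The problems depend on the rational parameters $\theta,\rho\in(0,1)$. The first two rows assume that

$$(1-\rho^2)^i\ne\frac{1-\theta}{4}\qquad\text{for all integers } i\ge1. \tag{2}$$

This holds for the values $\rho=0.95$ and $\theta\in\{0.1,0.999\}$ of [4]. Our results concern Algorithm 1 below. We make no claim about further safeguards in the code used in [4].

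To our knowledge, no superpolynomial separation between these directions was known. For linear optimization, the lower bounds of Todd and Ye [13] and Deza et al. [6] are polynomial in the number of constraints. The exponential bound of Allamigeon et al. [1] uses data of exponential encoding length. The closest phenomenon is due to Megiddo and Shub [10], who showed that interior trajectories started near the boundary can follow the edges of the Klee–Minty cube. Our runs start at $\mathbf x=\mathbf s=\mathbf e$, on the central path.

The construction borrows Murty's matrix [11], the use of repeated constraints as weights [6], and the counting of oscillations of composed folding maps, as in Telgarsky [12].

Section 2 states the algorithm and treats runs that stay sufficiently far above the threshold. Section 3 constructs and analyses the problems. Section 4 proves the separations, and Sect. 5 concludes. The Appendix collects notation and two standard facts.

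## 2 Newton system and the ratio test

Put $\mathbf v=\sqrt{\mathbf x\mathbf s/\mu}$. The Newton system of the transformed equation can be written as

$$-M\Delta\mathbf x+\Delta\mathbf s=\mathbf 0,\qquad \frac{\Delta\mathbf x}{\mathbf x}+\frac{\Delta\mathbf s}{\mathbf s}=h(\mathbf v),\qquad h(v)=\frac{\varphi(1)-\varphi(v^2)}{v^2\varphi'(v^2)}. \tag{3}$$

For $t$, $\sqrt t$ and $t-\sqrt t$, respectively,

$$h(v)=\frac1{v^2}-1,\qquad h(v)=\frac2v-2,\qquad h(v)=\frac1{2v-1}-1 .$$

The last function has a pole at $v=1/2$ and is smaller than $-2$ on $(0,1/2)$.

We call $\varphi$ *regular* if $h$ is continuous, strictly decreasing and bounded below on $(0,\infty)$, and $h(v)\to\infty$ as $v\to0$. Every power $t^p$ with $p>0$ is regular.

> **Algorithm 1: IPA with the ratio test**
>
> **Input:** a strictly feasible $(\mathbf x,\mathbf s)$, a function $\varphi$, parameters $\theta,\rho\in(0,1)$ and $\varepsilon>0$
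>
> **while** $\mathbf x^T\mathbf s>\varepsilon$ **do**
> 1. set $\mu:=(1-\theta)\mathbf x^T\mathbf s/n$ and solve (3);
> 2. find the largest step length $\alpha_{\max}\le\infty$ that preserves nonnegativity;
> 3. set $\alpha:=\min\{1,\rho\alpha_{\max}\}$ and $(\mathbf x,\mathbf s):=(\mathbf x,\mathbf s)+\alpha(\Delta\mathbf x,\Delta\mathbf s)$.

Let $N_\varphi(\varepsilon)$ be the number of iterations, possibly infinite. The *path* is the polygonal line through the iterates, continued without the stopping test.

### 2.1 Bounds for one pair of variables

For a *pair* $(x,s)=(x_i,s_i)$ we write $h=h(v_i)$ and

$$w=xs,\quad z=s-x,\quad \sigma=s+x,\quad r=wh,\quad \xi=\frac{\Delta x}{x},\quad\zeta=\frac{\Delta s}{s}.$$

We call $\xi$ and $\zeta$ the *rates* of the pair. We have $\sigma^2=z^2+4w$, and $\xi+\zeta=h$ gives

$$\xi=\frac{sh-\Delta z}{\sigma},\qquad \zeta=\frac{xh+\Delta z}{\sigma},\qquad \Delta\sigma=\frac{z\Delta z+2r}{\sigma}. \tag{4}$$

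In particular,

$$\xi,\zeta\ge\min\{h,0\}-\frac{|\Delta z|}{\sigma},\qquad |\xi|,|\zeta|\le|h|+\frac{|\Delta z|}{\sigma}. \tag{5}$$

A step multiplies each variable by at least $1-\rho$. If all rates of all pairs are at least $-C$, then $\alpha\ge\min\{1,\rho/C\}$.

**Lemma 1** *Let $\gamma=(1-\rho)/(1+\rho)$. Every pair has the following properties.*

*(i) $\sqrt{w^+}\le(1+\alpha h/2)\sqrt w$, with equality if $\xi=\zeta$. This also holds for partial steps.*

*(ii) $w^+\ge(1-\rho)(1+\rho+\alpha h)w$. If $\alpha<1$, equality holds for some pair.*

*(iii) If $\xi,\zeta\ge-C$ and $h\ge C/(1-\rho)$, where $C>0$, then $w^+\ge w$.*

*(iv) If $h\ge-2$ and $\Delta z\ge0$, then $(x^+)^\gamma s^+\ge(1-2\alpha)x^\gamma s$.*

*Proof* The factors $1+\alpha\xi$ and $1+\alpha\zeta$ are at least $1-\rho$, and their sum is $2+\alpha h$. If $\alpha<1$, some factor of some pair equals $1-\rho$. This gives (i) and (ii).

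Part (iii) is clear if both rates are nonnegative. Otherwise, by symmetry, let $d=-\alpha\xi>0$. Then $d\le\min\{\rho,\alpha C\}$, so

$$w^+/w=1-d^2+(1-d)\alpha h\ge1-\alpha C+(1-\rho)\alpha h\ge1.$$

For (iv), let $d=\max\{0,-\alpha\xi\}\le\rho$. We have $\zeta\ge-2-\xi$, and also $\zeta\ge-2$ by (4). Hence $1+\alpha\zeta\ge1+d-2\alpha\ge(1+d)(1-2\alpha)$. Finally, $(1-d)^\gamma(1+d)$ is increasing on $[0,\rho]$, so it is at least $1$. □

### 2.2 Runs that stay away from the pole

The next theorem shows that, for $t-\sqrt t$, the handicap can cause a long run only if some $v_i$ becomes small.

**Theorem 1** *Let $M$ be sufficient, let $\varphi(t)=t-\sqrt t$, and start on the central path with gap $\varepsilon_0\ge2\varepsilon$. Let $\nu\in(1/2,1]$ satisfy $\nu^2/(2\nu-1)<(1-\theta)^{-1/2}$. If $\mathbf v\ge\nu\mathbf e$ in every iteration, then*

$$N_\varphi(\varepsilon)=O\left(n\log\frac{\varepsilon_0}{\varepsilon}\right),$$

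*with a constant depending only on $\theta,\rho,\nu$.*

For $\theta=0.999$ one can take $\nu=0.505$.

*Proof* Put $f(v)=v^2/(2v-1)$ and $V_0=(1-\theta)^{-1/2}$. Let $Y=\max_i\sqrt{w_i}$ and $V=Y/\sqrt\mu\ge V_0$. Since $f$ is convex on $(1/2,\infty)$, for $v\in[\nu,V]$ we have $f(v)\le(1-c)V$, where

$$1-c=\max\{f(\nu)/V_0,\ V_0/(2V_0-1)\}<1.$$

As $v(1+\alpha h/2)=(1-\alpha)v+\alpha f(v)$, Lemma 1(i) gives $Y^+\le(1-c\alpha)Y$.

Suppose that the gap exceeds $\varepsilon$ after $N$ steps, and put $\Lambda=\log(\varepsilon_0/\varepsilon)$. The sum of these step lengths is at most $\Lambda/(2c)$. This bounds the number of full steps.

Let $N'$ steps be shorter. Each step multiplies every $w_i$ by at most $e^{\alpha h(\nu)}$. By Lemma 1(ii), a shorter step multiplies some $w_i$ by at most $(1-\rho^2)e^{\alpha h(\nu)}$. At the end, $w_i\ge(1-\theta)\varepsilon/(4n)$ for all $i$. Comparing the initial and final values of $\sum_i\log w_i$ yields

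$$\rho^2N'\le n\left(\frac{h(\nu)\Lambda}{2c}+\Lambda+\log\frac4{1-\theta}\right).\qquad\square$$

## 3 The test problems and their analysis

From now on $\theta,\rho\in(0,1)$ are fixed rationals, and all constants may depend on them. Put

$$\eta=10^{-3}\theta^2(1-\theta)(1-\rho),\qquad \delta=\eta^2/2 .$$

In our problems a few very short steps first make some products $w$ small. The three functions react differently, since for small $w$ the right-hand side $r$ is about $\mu$, $2\sqrt{\mu w}$ and $-2w$, respectively. An affine *signal* $\omega$ detects the reaction. For the function that is to be slow, it forces one pair to oscillate exponentially often.

### 3.1 Construction

There are three groups of pairs: $n_D$ *drivers*, $n_a$ pairs of type $a$ and $n_b$ pairs of type $b$. They are followed by a *chain* of pairs numbered $1,\dots,k$. Let $y,x_a,x_b$ be the averages of the $x$-variables over the three groups. With $A'=A-1/A$, the linear equations of the LCP are

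$$\begin{gathered}
z=0\ \text{ for the drivers},\qquad z_a=G(1-y),\qquad z_b=A'x_a,\\
z_1=B\omega+c_0,\qquad z_{j+1}=\sigma_j-c_j\quad(1\le j<k),\\
\omega=z_b+\lambda_1x_b+\lambda_2y+\lambda_3 .
\end{gathered}\tag{6}$$

Here $A,G,B$ are positive integers. For a rational $U>0$, the constants $c_j$ satisfy

$$0\le c_0-2^{k+1}U\le U/2,\qquad 0\le2^{k-j}U-c_j\le U/2\quad(1\le j<k). \tag{7}$$

With a further parameter $E\ge6/\theta$, we always assume

$$A\ge1/\eta,\quad |\lambda_i|\le3/\theta,\quad k\le B^2,\quad c_0\le B,\quad n_a+n_b+k\le n/E .$$

Each $z$ is an affine function of earlier pairs. So $M$ is unit lower triangular, and hence sufficient. Its chain block is Murty's matrix.

The drivers and the pairs of type $a$ start at $(1,1)$, and those of type $b$ at $(1/A,A)$. Then $\omega>0$. The chain pairs start at $(1/s_j^0,s_j^0)$, chosen successively. Conditions (6) and (7) require $s_j^0-1/s_j^0$ to lie in an interval of length $U/2$, which is positive by (8) below. We can therefore take $s_j^0$ to be an integer multiple of $U/4$, and this choice defines $c_{j-1}$. All initial products equal $1$.

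With $X=\operatorname{diag}(\mathbf x^0)$, the change of variables $(X^{-1}\mathbf x,X\mathbf s)$ preserves products, rates and monotonicity. It gives a *test problem*: an LCP with a rational lower triangular matrix $M$ of positive diagonal, with $\mathbf q=\mathbf e-M\mathbf e$ and starting point $(\mathbf e,\mathbf e)$. In Sect. 4 all parameters have $O(n)$ bits, so the encoding length is polynomial in $n$.

We work in the variables of (6). By symmetry, the pairs within a group remain equal, and each driver is $(y,y)$ with $\Delta y=yh/2$. Always $\mu\ge(1-\theta)y^2/2$. We call an iterate *balanced* if $\mu\le(1-\theta/2)y^2$.

### 3.2 Analysis of the chain

Since $z_{j+1}=z_j+2x_j-c_j$, every feasible point satisfies

$$z_j\ge z_1-2^kU\ge B\omega\qquad(1\le j\le k). \tag{8}$$

**Lemma 2** *(i) At a feasible point, at most one chain pair has $\sigma_j\le U/2$.*

*(ii) Suppose that, on a connected part of the path, $z_1$ takes both values $\pm2^kU$ and all chain products are at most $U^2/16$. Then this part contains portions of at least $2^{k-1}$ steps.*

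*(iii) If $\omega>0$ and $|r_j|\le\bar r$ for all chain pairs, then*

$$\frac{|\Delta z_j|}{\sigma_j}\le\frac{|\Delta\omega|}{\omega}+\frac{2k\bar r}{(B\omega)^2}.$$

*Proof* Put $U_j=(2^{k-j+1}-1)U$. From (6) and (7),

$$\sigma_j\le U/2\ \Rightarrow\ z_{j+1}\le-U_{j+1},\qquad |z_j|\ge U_j\ \Rightarrow\ z_{j+1}\ge U_{j+1}. \tag{9}$$

Thus $\sigma_j\le U/2$ implies $\sigma_i\ge|z_i|\ge U$ for all $i>j$. This proves (i).

For (ii), suppose that $z_j$ passes between $-U_j$ and $U_j$, in either direction. At a zero of $z_j$ we have $\sigma_j=2\sqrt{w_j}\le U/2$. By (9), $z_{j+1}$ meanwhile makes two successive passages between $-U_{j+1}$ and $U_{j+1}$. Hence $z_k$, truncated to $[-U,U]$, has total variation at least $2^{k-1}\cdot2U$. It is monotone along each step, so one step contributes at most $2U$.

Finally, (4) and (8) give $|\Delta z_{j+1}|\le|\Delta z_j|+2\bar r/(B\omega)$, which implies (iii). □

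### 3.3 Analysis of the three directions

Let $T$ be the least integer with $(1-\rho^2)^T<\delta^2$.

**Lemma 3** *Let $\varphi(t)=\sqrt t$, or let $\varphi(t)=t-\sqrt t$ and assume (2). There is a constant $A_0$ such that, if $A,G,E\ge A_0$, the first $T$ steps are defined and $\omega\ge1$ at the iterates $0,\dots,T$. Moreover, iterate $T$ satisfies*

$$1-\delta\le y<1,\qquad z_a\ge\rho,\qquad \sqrt w\le\delta y^2\ \text{ for all pairs other than the drivers}.$$

*Proof* All limits are taken as $\min\{A,G,E\}\to\infty$, uniformly in the other data and in the chain index. We show by induction on $i\le T$ that at iterate $i$

$$y\to1,\quad x_a\to(1-\rho)^i,\quad s_a\to(1+\rho)^i,\quad w\to(1-\rho^2)^i\ \text{ for all non-drivers}. \tag{10}$$

Assume (10). Then $\mu\to1-\theta$, and all values of $h$ are bounded. For $t-\sqrt t$ this uses (2). The value of $h$ for the drivers has a negative limit, so

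$$R:=\Delta z_a/\sigma_a=-G\Delta y/\sigma_a\to\infty.$$

By (4), $\xi_a/R\to-1$ and $\zeta_a/R\to1$.

Next, $z_b\to\infty$, $x_b\to0$ and $\Delta z_b=z_b\xi_a$. Hence $\Delta z_b/(R\sigma_b)\to-1$. Also $\omega\to\infty$ and $\Delta\omega/(R\omega)\to-1$.

In the chain, (8) gives $x_j=O(1/(B\omega))$. Since $k\le B^2$ and $c_0\le B$, it follows that $\sigma_j/(B\omega)\to1$ and $\prod_{l<j}(z_l/\sigma_l)\to1$. Iterating the last formula of (4), we obtain

$$\Delta z_j=(1+o(1))B\Delta\omega+O\bigl(k/(B\omega)\bigr),$$

so $\Delta z_j/(R\sigma_j)\to-1$.

Thus $\xi/R\to1$ and $\zeta/R\to-1$ for type $b$ and for the chain. The ratio test gives $\alpha R\to\rho$, and (10) follows for $i+1$. The assertions follow from (10), from $\omega\to\infty$, and from $(1+\rho)^T-(1-\rho)^T\ge2\rho$. □

**Lemma 4** *(i) Let $\varphi(t)=t-\sqrt t$, under the assumptions of Lemma 3. From iterate $T$ on, all steps are defined, all iterates are balanced, $y$ decreases, and $|h|\le3$ for all pairs. Along this part of the path, every non-driver satisfies $\sqrt w\le\delta y^2$.*

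*(ii) Let $\varphi(t)=\sqrt t$. Along the whole path, $y$ decreases and $\sqrt w\le y\le1$ for all pairs. Under the assumptions of Lemma 3, from iterate $T$ on every non-driver satisfies*

$$\sqrt w\le\delta+\frac2\theta(1-y). \tag{11}$$

*Proof* (i) Suppose that $y\le1$ and that the non-drivers satisfy $\sqrt w\le\delta y^2$. Then $(1-\theta)y^2/2\le\mu\le(1-\theta)y^2$. The drivers have $v>1$, so $-1<h<0$. The other pairs have $v\le1/4$, so $-3\le h\le-2$. After a partial step of length $\alpha'$, Lemma 1(i) gives

$$\sqrt{w(\alpha')}\le(1-\alpha')\delta y^2\le\delta(1-\alpha'/2)^2y^2\le\delta\, y(\alpha')^2 .$$

The claim follows by induction.

(ii) Here Lemma 1(i) reads $\sqrt{w(\alpha')}\le(1-\alpha')\sqrt w+\alpha'\sqrt\mu$, with equality for the drivers. So $\sqrt w\le y$ is preserved, and $\mu\le(1-\theta)y^2$. In a partial step, $\sqrt w$ increases by at most $\alpha'y$, while $y$ decreases by at least $\alpha'\theta y/2$. This gives (11). □

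Part (i) is the capture by the second root: the small products decrease at least like the square of the product of a driver.

For the next lemma, call an iterate *admissible* if all earlier iterates are balanced.

**Lemma 5** *Let $\varphi$ be regular, and let $G$ exceed a suitable constant depending on $\varphi$.*

*(i) There is $\ell_b>0$, depending only on $\varphi$ and $G$, such that $\sqrt{w_b}\ge\ell_by$ at all admissible iterates.*

*(ii) For every $g>0$ there is $D$, depending only on $\varphi,A,G,g$, with the following property. If $E\ge D$, $B^2\ge Dk$, and $\omega\ge gy$ at all admissible iterates, then $N_\varphi(\varepsilon)\le D\log(n/\varepsilon)$ for all $\varepsilon\in(0,1]$.*

*Proof* Let $h\ge-H$ on $(0,\infty)$, and put $h_0=-h((1-\theta/2)^{-1/2})>0$. At a balanced iterate,

$$h_0y/2\le-\Delta y\le Hy/2. \tag{12}$$

*Bounded rates keep products comparable.* Given $C>0$, choose $v_0<1$ with $h(v_0)\ge C/(1-\rho)$, and put

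$$\ell(C)=(1-\rho)v_0\sqrt{(1-\theta)/2},\qquad L(C)=\frac{1+h(\ell(C))/2}{1-\rho}.$$

We claim that a step from a balanced iterate preserves

$$\ell(C)\,y\le\sqrt w\le L(C)\,y \tag{13}$$

for each pair whose rates are at least $-C$.

If $v\le v_0$, then $w^+\ge w$ by Lemma 1(iii). Otherwise $\sqrt{w^+}\ge(1-\rho)v_0\sqrt\mu\ge\ell(C)y$. As $y^+\le y$, the lower bound is preserved.

If $\sqrt w\ge y$, the monotonicity of $h$ and Lemma 1(i) give $\sqrt{w^+}/y^+\le\sqrt w/y$. Otherwise, using $v\ge\ell(C)$, we get $\sqrt{w^+}\le(1+h(\ell(C))/2)y\le L(C)y^+$. This proves the claim.

Note that (13) holds initially. At a balanced iterate it implies $|h|\le H+h(\ell(C))$.

*The groups $a$ and $b$.* Let $G\ge4H/(h_0(1-\rho))$. A step from a balanced iterate with $y\le1$ preserves $s_a\ge1$. This is clear if $s_a\ge1/(1-\rho)$. If $y<1/2$, then $s_a^+\ge z_a^+\ge G/2\ge1$. In the remaining case $\Delta z_a\ge Gh_0/4\ge Hx_a$, so $\zeta_a\ge0$.

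Consequently $|\Delta z_a|/\sigma_a\le GH$ as long as the iterates are balanced. By (5) and the claim, type $a$ satisfies (13) with $C=H+GH$ at all admissible iterates. Its rates are then bounded in absolute value as long as the iterates are balanced. Since $|\Delta z_b|/\sigma_b\le|\xi_a|$, the same conclusions follow for type $b$, with a larger constant. This proves (i).

*The chain.* Since $z_b\le A\sqrt{w_a}$ and $x_b\le\sqrt{w_b}$, we have $|\Delta\omega|\le C_1y$ at iterates that are admissible and balanced. Here $C_1$ depends only on $\varphi,A,G$. Put $C_2=H+C_1/g+1$.

Suppose that an iterate is admissible and that the chain pairs satisfy (13) with $C=C_2$. Let $L$ be the largest of the three upper constants in (13). Then $\mathbf x^T\mathbf s\le ny^2(1+L^2/E)$, so the iterate is balanced if $E\ge2L^2/\theta$.

In Lemma 2(iii) we can take $\bar r=L^2(H+h(\ell(C_2)))y^2$. For large $D$ this gives $|\Delta z_j|/\sigma_j\le C_1/g+1$. So the chain rates are at least $-C_2$, and (13) is preserved.

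By induction all iterates are balanced and all rates are bounded below by a constant. Hence $\alpha$ is bounded away from zero, and $y$ decreases geometrically by (12). As $\mathbf x^T\mathbf s\le2ny^2$, part (ii) follows. □

## 4 Complexity results

### 4.1 Results on monotone LCPs

**Theorem 2** *Let $\theta,\rho\in(0,1)$ be rational and satisfy (2). Let $\Phi$ be a finite set of regular functions, for instance $\{t,\sqrt t\}$. There are $c,C>0$ such that, for every sufficiently large $n$, some monotone test problem of size $n$ and polynomial encoding length satisfies*

$$N_{t-\sqrt t}(2^{-n})\ge2^{cn},\qquad N_\varphi(\varepsilon)\le C\log\frac n\varepsilon\quad(\varphi\in\Phi,\ 0<\varepsilon\le1).$$

*All steps of these runs are well defined.*

*Proof* Fix $A$ and $G$ large enough for Lemma 3, and for Lemma 5 with each $\varphi\in\Phi$. Choose a rational $g\in(0,1]$ with $2g\le\ell_b$ for each of these functions. Then choose a common $D\ge1$ for Lemma 5(ii), and $E\ge\max\{A_0,D,2G^2,6/\theta\}$.

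Let $B$ be the largest integer with $(A^2+2)B^2\le n/E$, and put

$$n_a=A^2B^2,\quad n_b=B^2,\quad k=\lfloor B^2/D\rfloor,\quad U=4^{1-k},\quad \omega=z_b+x_b-gy .$$

The remaining pairs are drivers. Thus $k=\Omega(n)$ and $n_D\ge n/2\ge A^2B^2G^2$.

*Monotonicity.* For $\mathbf d\in\mathbb R^n$, mark the quantities belonging to $(\mathbf d,M\mathbf d)$ by dots. Each pair satisfies $4\dot x\dot s=\dot\sigma^2-\dot z^2$. Let $P,P_a,P_b$ be the averages of $\dot\sigma$ over the three groups. The sum over the chain telescopes, so

$$4\mathbf d^TM\mathbf d\ge n_DP^2+A^2B^2(P_a^2-\dot z_a^2)+B^2(P_b^2-\dot z_b^2)-\dot z_1^2 .$$

From (6),

$$\dot z_a=-GP/2,\qquad \dot z_b=A'(P_a-\dot z_a)/2,\qquad \dot z_1=B(P_b+\dot z_b-gP)/2.$$

Hence $\dot z_1^2\le B^2(P_b^2+\dot z_b^2+P^2)$ and $2\dot z_b^2\le A^2(P_a^2+\dot z_a^2)$. Substitution gives

$$4\mathbf d^TM\mathbf d\ge\bigl(n_D-A^2B^2G^2/2-B^2\bigr)P^2\ge0 .$$

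*Upper bound.* For $\varphi\in\Phi$, Lemma 5(i) gives $\omega=s_b-gy\ge\sqrt{w_b}-gy\ge gy$ at admissible iterates. So Lemma 5(ii) applies.

*Lower bound.* Let $\varphi(t)=t-\sqrt t$ and $y_*=2^{-k}$. Then $2^kU=4y_*$ and $8y_*\le c_0\le9y_*$. By Lemma 4(i), after iterate $T$ we have $z_a\ge\rho$ and

$$s_b=z_b+x_b\le Aw_a/\rho+\sqrt{w_b}\le(A/\rho+1)y^2 .$$

Suppose that an iterate has gap at most $2^{-n}\le y_*^2$. Since $n_D\ge B^2$, it satisfies $By\le y_*$. Therefore $z_1\ge c_0-By\ge2^kU$ at this iterate.

Earlier, the path passes through a point with $y=y_*$. For large $n$ we have $s_b\le gy_*/2$ there, so

$$z_1\le-Bgy_*/2+9y_*\le-2^kU.$$

Between these two points, $\sqrt{w_j}\le y_*^2=U/4$ for all chain pairs. By Lemma 2(ii), at least $2^{k-1}$ steps have been made. □

### 4.2 Results on sufficient LCPs

In this subsection we take

$$n_a=n_b=1,\qquad k=\lfloor n/E\rfloor-2,\qquad U=8,\qquad B=2^{\lceil6k/\gamma\rceil}. \tag{14}$$

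The constants $A,G,E$ are fixed in this order, and then $n$ is taken large. We first consider the signal

$$\omega=z_b-x_b+\eta^2+\lambda(1-y). \tag{15}$$

**Lemma 6** *Assume (14) and (15). Let $\varphi(t)=t$ and $\lambda\in\{0,2/\theta\}$, or let $\varphi(t)=\sqrt t$ and $\lambda=0$. If $G$ is large enough in terms of $A$, and $n$ is large, then $N_\varphi(n/2)\ge2^{k-1}$.*

*Proof* Measure the time $\tau$ along the path by the sum of the step lengths. Cut the path at the first point where $z_1=-2^kU$, if there is one. Up to the cut, $\omega\ge-\eta^2$ for large $n$.

We prove by induction over the steps that, up to the cut,

$$\tau\le4\eta,\qquad y\le1,\qquad x_a\le1,\qquad x_b\ge1/A,\qquad w_j\le2\quad(1\le j\le k). \tag{16}$$

For $\varphi(t)=t$ we also prove that at the iterates

$$\sigma_j\ge B^{-\beta}\quad(1\le j\le k),\qquad\text{where }\beta=1-\gamma/2. \tag{17}$$

These statements hold initially. Assume them up to the current iterate. Implied constants below are independent of $n$ and of the iterate.

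Both functions satisfy $-2w\le r\le\mu-w$. Hence a partial step gives

$$w(\alpha')\le\max\{w,\mu\}+\alpha'^2\max\{\Delta x,0\}\max\{\Delta s,0\}. \tag{18}$$

*Step 1: the drivers.* Since $\Delta y\ge-1$, we have $y\ge1-4\eta$. From $\omega\ge-\eta^2$ we get

$$x_b\le z_b+2\eta^2+8\eta/\theta. \tag{19}$$

Thus $w_a\le G+1$, $z_b\le A$, and $w_b$ is bounded in terms of $A$. As $E\ge6/\theta$, for large $n$ the iterate is balanced and its gap exceeds $n/2$. In particular,

$$(1-\theta)/2\le\mu\le1,\qquad \theta G/8\le\Delta z_a\le G.$$

So $y$ decreases and $z_a$ increases. Lemma 1(iv) gives $x_a^\gamma s_a\ge1-8\eta\ge1/2$.

*Step 2: iterates with $z_a\le A^3$.* Here $x_a\ge(2A^3+2)^{-1/\gamma}$ and $\sigma_a\le A^3+2$. Hence

$$\Delta x_a=\frac{r_a-x_a\Delta z_a}{\sigma_a}\to-\infty\qquad\text{as }G\to\infty,$$

uniformly over these iterates, and the same holds for $\Delta z_b=A'\Delta x_a$. Also $\sigma_b\Delta x_b=r_b-x_b\Delta z_b$, where $x_b\ge1/A$ and $r_b$ is bounded in terms of $A$. We can therefore choose $G$ so that

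$$\Delta x_a<0,\qquad\Delta x_b>0,\qquad\Delta\omega\le-\frac{4A}{\theta\eta^2}.$$

Before the cut, $\omega$ can fall by at most $2A$. So these steps take total time at most $\theta\eta^2/2$. By (18), they preserve $w_a\le1$.

*Step 3: iterates with $z_a>A^3$.* At the first of them $x_a\le A^{-3}$, and afterwards $\Delta x_a\le A^{-3}$. Thus $x_a\le2A^{-3}$, $z_b\le2A^{-2}\le x_b$ and $\Delta z_b\le\eta$. With (19), this gives

$$x_b\le10\eta/\theta\le\theta(1-\theta)/100,\qquad \sigma_b\le3x_b,\qquad x_b^2\le w_b\le\mu/4 .$$

For $\varphi(t)=t$ we obtain $r_b/\sigma_b\ge\mu/(4x_b)\ge12/\theta$. For $\varphi(t)=\sqrt t$ we have $r_b\ge\sqrt{\mu w_b}$, so $r_b/\sigma_b\ge\sqrt\mu/3$. In each case of the lemma, $r_b/\sigma_b\ge\lambda+3\eta$. Therefore

$$\Delta x_b\ge\lambda+2\eta,\qquad \Delta\omega\le-\eta.$$

At the first of these iterates $\omega\le2\eta^2$, by the time bound of Step 2. Hence these steps take time at most $3\eta$ before the cut.

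This proves the first four inequalities of (16) for the next step. Since $\sigma_a\ge1/2$ and $\sigma_b\ge1/A$, we also see that all rates outside the chain are at least $-O(1)$, and that

$$-O(B)\le\Delta z_1\le-\eta B. \tag{20}$$

For $\varphi(t)=\sqrt t$, the last inequality of (16) follows from Lemma 4(ii). In Steps 4 and 5, let $\varphi(t)=t$.

*Step 4: the chain products.* We have $|r_j|\le2$ and $B^{1-\beta}\ge8^k$. By (4), (17) and (20), $|\Delta z_j|=O(B)$ for all $j$.

If $\sigma_i>4$, then $|z_i|/\sigma_i\ge1/2$ and $|2r_i|/\sigma_i\le1$. Iterating (4) gives the following sign rule:

> If $\sigma_i>4$ for all $i<j$, then $|\Delta z_j|\ge2^{-k}\eta B-2>2$, and $\Delta z_j$ has the sign of $-z_1\cdots z_{j-1}$.

Suppose that a step starts with $z_1>2^{k+1}U$. Then all $z_j>4$ by (8), so $\Delta z_j<-2$. Hence $\sigma_j\Delta s_j=r_j+s_j\Delta z_j<0$, and the last term of (18) vanishes.

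By (20), the other steps take total time $O(2^k/B)$ before the cut. If $\Delta x_j$ and $\Delta s_j$ are both positive, the smaller is at most $r_j/\sigma_j\le B^\beta$, and the larger is $O(B)$. Summing (18) over the steps gives

$$w_j\le1+O\bigl(4^kB^{\beta-1}\bigr)=1+O(2^{-k})\le2 .$$

*Step 5: inequality (17).* Let $Q$ be the next iterate, and suppose that it precedes the cut and has $\sigma_j\le4$. Consider the maximal sequence of consecutive iterates with $\sigma_j\le4$ that ends at $Q$, and let $Q_0$ be its first member. Initially $\sigma_j>4$, so $\sigma_j\ge4(1-\rho)$ at $Q_0$. This settles the case $Q=Q_0$.

Otherwise $\sigma_j\le4$ along the path from $Q_0$ to $Q$. By Lemma 2(i), the other chain pairs have $\sigma_i>4$ there, and $w_i\le2$ gives $z_i\ne0$. By the sign rule, $\Delta z_j$ has the same sign in all these steps. Assume that it is positive; in the opposite case exchange the roles of $x_j$ and $s_j$.

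At $Q_0$ all rates are at least $-O(B)$ by (5), so $\alpha=\Omega(1/B)$. By Lemma 1(ii), the following iterate has $w_j\ge(1-\rho)\alpha\mu=\Omega(1/B)$. As $x_j\le4$, it also has $x_j^\gamma s_j\ge w_j/4$. Lemma 1(iv) now shows that at $Q$

$$\sigma_j^{1+\gamma}\ge x_j^\gamma s_j=\Omega(1/B).$$

Since $(1+\gamma)\beta>1$, this gives (17) for large $n$ and completes the induction.

By Step 1, every iterate before the cut has gap greater than $n/2$. If there is no cut, then $N_\varphi(n/2)=\infty$. Otherwise $z_1$ passes from above $2^kU$ to $-2^kU$ with $w_j\le2<U^2/16$, and Lemma 2(ii) applies. □

**Theorem 3** *Let $\theta,\rho\in(0,1)$ be rational. There are $c,C>0$ such that, for every sufficiently large $n$, each of the following statements holds for some sufficient test problem of size $n$ and polynomial encoding length, and for all $\varepsilon\in(0,1]$.*

*(a) Assuming (2): $N_{t-\sqrt t}(\varepsilon)\le C\log(n/\varepsilon)$, while $N_t(n/2)\ge2^{cn}$ and $N_{\sqrt t}(n/2)\ge2^{cn}$.*

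*(b) $N_{\sqrt t}(\varepsilon)\le C\log(n/\varepsilon)$, while $N_t(n/2)\ge2^{cn}$.*

*(c) $N_t(\varepsilon)\le C\log(n/\varepsilon)$, while $N_{\sqrt t}(n/2)\ge2^{cn}$.*

*Proof* We use (14), with $A$, $G\ge A$ and $E$ successively large enough for the lemmas invoked. Note that $k=\Omega(n)$ and $B^2/k\to\infty$.

(a) Take (15) with $\lambda=0$. Lemma 6 gives the lower bounds.

For $t-\sqrt t$, apply Lemma 4(i). From iterate $T$ on we have $|h|\le3$, $\sigma_a\ge\rho$, $z_b\le A$ and $x_b\le\delta$. In particular $\omega\ge\delta$. By (5), the rates of types $a$ and $b$ are bounded, so $|\Delta\omega|=O(1)$. Lemma 2(iii) then bounds the chain rates. Hence $\alpha$ is bounded away from zero. The iterates are balanced, so $y$ decreases geometrically. The gap is at most $ny^2$, which proves the upper bound.

(b) Take (15) with $\lambda=2/\theta$. Lemma 6 gives the lower bound.

For $\sqrt t$ we have $\omega\ge1$ up to iterate $T$. Afterwards $x_b\le\sqrt{w_b}$ and (11) give $\omega\ge\delta$. So Lemma 5(ii) applies with $g=\delta$.

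(c) Take

$$\omega=z_b+\frac{A'\eta}{G}(3-4y)=\frac{A'}{G}\bigl(Gx_a+\eta(3-4y)\bigr).$$

First let $\varphi(t)=t$. We claim that $Gx_a\ge2\eta$ at all admissible iterates with $y\ge1/2$. At a balanced iterate with $1/2\le y\le1$ we have $\mu\ge(1-\theta)/8$, and both $z_a$ and $\Delta z_a$ are at most $G/2$. Moreover,

$$\sigma_a\Delta x_a=\mu-x_a(x_a+z_a+\Delta z_a).$$

If $Gx_a\le(1-\theta)/16$, this gives $\Delta x_a\ge0$. Otherwise $Gx_a^+\ge(1-\rho)(1-\theta)/16\ge2\eta$. The claim follows by induction.

For $y<1/2$ we have $3-4y>1$. Thus $\omega\ge A'\eta/G$ at every admissible iterate, and Lemma 5(ii) gives the upper bound.

Now let $\varphi(t)=\sqrt t$. Before the gap can be halved, the path must reach the point with $y=1-\delta$. By Lemma 3, this point does not precede iterate $T$. There, (11) gives

$$Gx_a\le Gw_a/z_a=w_a/\delta\le9\delta/\theta^2\le\eta/4 .$$

Since $3-4y\le-1/2$, we obtain $\omega\le-A'\eta/(4G)$. Hence $z_1\le-2^kU$ for large $n$. Initially $z_1>2^kU$, and all products stay at most $1$. Lemma 2(ii) gives at least $2^{k-1}$ steps. □

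## 5 Conclusions

Under condition (2), each of the directions given by $t$, $\sqrt t$ and $t-\sqrt t$ is exponentially faster in Algorithm 1 than each of the others on some family of sufficient LCPs. For this algorithm, the ranking question of [4] therefore has a negative answer if the ranking is to hold on all instances, even up to polynomial factors. The constants in our exponents are small, and the results do not exclude a ranking on typical problems.

For $t-\sqrt t$, a run started on the central path can cross the pole and lose polynomiality already at handicap zero. The function that equals $t-\sqrt t$ for $t\ge1$ and $\sqrt t-1$ for $t\le1$ is regular, so it can be included among the fast functions of Theorem 2. On the other hand, Theorem 3(a) shows that capture by the second root can also save exponential work.

Two questions remain open here. Does Theorem 2 hold for skew-symmetric matrices, and hence in the setting of linear optimization? Can $t$ or $\sqrt t$ be exponentially slow in Algorithm 1 on monotone LCPs with a central starting point?

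## A Appendix

### A.1 Notations

Bold letters denote vectors, and $\mathbf e$ is the all-one vector. Products, quotients and functions of vectors are taken componentwise. A point is *feasible* if $-M\mathbf x+\mathbf s=\mathbf q$ and $\mathbf x,\mathbf s\ge\mathbf 0$, and *strictly feasible* if also $\mathbf x,\mathbf s>\mathbf 0$.

For an affine function $u$ of $(\mathbf x,\mathbf s)$, we write $\Delta u$ for its change under a full Newton step. For any quantity $u$, its value at the next iterate is $u^+$, and its value after a partial step of length $\alpha'\le\alpha$ is $u(\alpha')$.

### A.2 Known results used in the paper

We use two facts from [2, 8].

1. A matrix whose principal minors are all positive is sufficient. In particular, this holds for triangular matrices with positive diagonal.
2. If $M$ is sufficient and $\mathbf x,\mathbf s>\mathbf 0$, then the system $-M\Delta\mathbf x+\Delta\mathbf s=\mathbf 0$, $\mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\mathbf r$ has a unique solution for every $\mathbf r$.
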